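# Exact Rank Estimation up to the Counting Boundary in a Noisy, Contaminated Gaussian Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much cellwise contamination can rank estimation withstand when the rank need not be small? We study an $n\times p$ matrix, $n\asymp p$, made of $r$ Gaussian factors of comparable strength, Gaussian noise, and a fraction $\epsilon$ of randomly placed outliers with symmetric densities of bounded variation. The rank may range from zero to any fixed fraction, less than one, of $\min(n,p)$. Let $\epsilon^*=(1-r/n)(1-r/p)$. If $\epsilon$ stays a fixed distance below $\epsilon^*$, then for every $\Lambda$ a density power divergence criterion with a cross-fitted correction returns the exact rank with error probability at most $e^{-\Lambda n}$. This requires only that the noise level be below a constant independent of the dimensions. If $\epsilon$ stays a fixed distance above $\epsilon^*$ and the outliers are normal, the error exponent of every rank estimator remains bounded however small the fixed noise level is, and the low-rank component cannot be recovered. The same boundary separates possible from impossible rank estimation when the model may be misspecified by a suitable constant number of nats per row. Our estimator is not a polynomial-time procedure.

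*Keywords:* Robust Principal Component Analysis, Model Selection, Minimum Divergence Estimation, Matrix Rigidity.

## 1 Introduction

Principal component analysis, matrix completion and imputation all require a choice of rank, often from data in which some cells are wrong. Roy, Ghosh and Basu (2025) proposed the divergence information criterion for matrix rank (DICMR) for this purpose. They derive it for ranks as large as a fixed fraction of the dimensions, and their simulations use rank $10$ in a $50\times40$ matrix with up to $20\%$ outliers. Their selection theorems, however, compare only rank zero with rank one.

A large rank changes the problem. A matrix of rank $k$ has $d_k=k(n+p-k)$ free parameters, and a robust fit can use them to interpolate a positive fraction of the cells. Counting parameters suggests that the clean cells must outnumber $d_r$, that is,

$$\epsilon<\epsilon^*(r):=\Big(1-\frac rn\Big)\Big(1-\frac rp\Big).$$

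This count says nothing about noise of constant size, which an ill-conditioned fit could amplify without limit. Nor does it explain how to distinguish $r$ from $r+1$, since one factor carries only a fraction $1/r$ of the signal.

We show that, for Gaussian factors and randomly placed outliers, the count is nevertheless the right one. Below it, the exact rank can be found at a constant signal-to-noise ratio per cell. Above it, with normal outliers, the information available about an additional factor stays bounded per row as the noise is reduced.

### 1.1 Mathematical Description of the Problem

We observe
$$X=L+S+\sigma N\in\mathbb R^{n\times p}.\tag{1}$$
Our scaling multiplies that of Roy, Ghosh and Basu (2025) by a factor of order $\sqrt n$. Fix $\gamma\in(0,1/2]$ and $\theta\in(0,1]$.

**Assumption 1.**

1. $\gamma\le n/p\le1/\gamma$ and $0\le r\le(1-\gamma)\min(n,p)$.
2. $L=n^{-1/2}ADB^\top$, where $A\in\mathbb R^{n\times r}$ and $B\in\mathbb R^{p\times r}$. The matrix $D$ is diagonal and nonrandom, with entries in $[\theta,1]$.
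3. A set $\Gamma$ contains each cell independently with probability $\epsilon$. Outside $\Gamma$, $S_{ij}=0$. On $\Gamma$, $S_{ij}=\zeta_{ij}-\chi L_{ij}$, where $\chi\in\{0,1\}$ is fixed. The $\zeta_{ij}$ are independent, with symmetric densities of total variation at most $1/\gamma$.
4. $A$, $B$ and $N$ have independent standard normal entries, and $A,B,N,\Gamma,\zeta$ are independent.

The cases $\chi=0$ and $\chi=1$ give additive and replacement outliers. The outlier densities may vary between cells and need no moments; Cauchy outliers are allowed. Cells missing at random are covered by filling them with normal noise. The statistician does not know $r$, $\epsilon$, $\sigma$, $D$, $\Gamma$, $\chi$ or the outlier densities.

We write $\|\cdot\|$ for the Euclidean or operator norm and $P_E$ for the orthogonal projection onto $E$. The column and row spaces of $L$ are $U$ and $V$. We also use
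$$\|M\|_{\infty\to1}=\max\{s^\top Ms':s\in\{\pm1\}^n,\ s'\in\{\pm1\}^p\}.$$

### 1.2 Organization of the paper

Section 2 reviews earlier work, Section 3 defines the estimator, and Section 4 states the results. All proofs are in the Appendix.

## 2 Existing Literature

### 2.1 Penalization and Cross-Validation

The criteria of Bai and Ng (2002), and their quantile and Huber counterparts (Chen, Dolado and Gonzalo, 2021; He et al., 2023), are consistent for a fixed number of strong factors. DICMR adapts the penalized approach to the density power divergence (DPD) of Basu et al. (1998). Cross-validation holds out cells (Wold, 1978) or blocks (Owen and Perry, 2009). Roy, Ghosh and Basu (2025) suggest, as future work, following their criterion by a cross-validation step. Our estimator has this two-stage form, although both stages differ from theirs.

### 2.2 Low-Rank plus Sparse Decomposition

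Without noise, principal component pursuit recovers incoherent matrices of rank $O(n/\log^2n)$ under a constant fraction of random outliers (Candès et al., 2011; Ganesh et al., 2010). With noise, the bound of Zhou et al. (2010) loses a factor that grows with the dimension. The bounds of Agarwal, Negahban and Wainwright (2012) and Klopp, Lounici and Tsybakov (2017) contain a term that does not vanish with the noise. Chen et al. (2021) obtain optimal rates for bounded rank and an outlier fraction $O(1/\log n)$.

For noiseless completion, Hariri (2026) gives sample sizes of optimal order at all ranks, and Garamvölgyi et al. (2025) give a sharp threshold at fixed rank. We know of no earlier guarantee of exact rank recovery with proportional rank, a constant outlier fraction and constant noise.

### 2.3 Other Approaches

The number $np\,\epsilon^*(r)$ is Valiant's (1977) bound on matrix rigidity; Tanner, Thompson and Vary (2019) connect rigidity with robust PCA. Kabashima et al. (2016) studied the proportional regime by nonrigorous methods, using the parameter count $r(n+p)$. Algebraic conditions for noiseless data appear in Király, Theran and Tomioka (2015) and Ashraphijuo, Aggarwal and Wang (2018).

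Our first step is a quantitative form of a known algebraic idea: two explanations of the same generic data must share a tangent space (Connelly, 2005; Singer and Cucuringu, 2010; Chiantini and Ottaviani, 2012). The spectral limit in Lemma 3 is that of Wachter (1980); see Kunisky (2023) for related universality results. Our regular subspaces are erasure-robust frames in the sense of Fickus and Mixon (2012). We use Grothendieck's theorem as Le, Levina and Vershynin (2017) do.

## 3 A Divergence Criterion with a Cross-Fitted Correction

### 3.1 The Criterion

Fix $\alpha>0$ and put $\rho(y)=1-e^{-\alpha y^2/2}$. For a working scale $h>0$ and a constant $a\in(0,1)$, we minimize
$$\mathcal C(M)=\sum_{i,j}\rho\Big(\frac{X_{ij}-M_{ij}}h\Big)+d_{\operatorname{rank}(M)}\qquad\text{over }\|M\|\le\sqrt n/a.\tag{2}$$
The first term is an increasing affine function of the Gaussian DPD objective used in DICMR. A badly fitted cell costs one unit, and so does a free parameter.

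The scale is held fixed because the unconstrained DPD objective can degenerate. A rank-$k$ matrix can reproduce $k$ rows and $k$ columns of $X$. The objective therefore tends to $-\infty$ as $h\to0$ whenever $d_k/np>\alpha(1+\alpha)^{-3/2}$. For $(n,p,k)=(50,40,10)$ this happens at every $\alpha>0$.

### 3.2 The Correction

Criterion (2) will locate the rank to within a small fraction of $p$. The following steps make it exact.

Put $\beta=\gamma/10$. Call a subspace $W\subset\mathbb R^p$ *regular* if $\|w_J\|\ge a\|w\|$ for all $w\in W$ and all index sets $J$ with $|J|\ge\dim W+\beta p$.

For a small $\tau>0$, let $\psi$ be the odd function of period $T=\gamma/2$ defined as follows. It is the identity on $[0,\tau]$, falls with slope $-a^2/2$ to zero at $\tau'=(1+2/a^2)\tau$, and vanishes on $[\tau',T/2]$. Let $\Psi$ be a primitive of $\psi$. Split the rows, and also the columns, into $\lceil2/\beta\rceil$ folds of nearly equal size.

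1. For each row fold $I$, minimize (2), with its own tuning constants, on the rows outside $I$. Let $\widehat V$ be the row space of the minimizer. Let $W$ be a regular subspace minimizing $\|P_W-P_{\widehat V}\|_F$.

2. Take a row $x$ in $I$ and a column fold with complement $J$. Find a pilot $u^0\in W$ with $|x_j-u_j^0|\le\tau^2/\sqrt\beta$ for at least $\dim W+3\beta p$ indices $j\in J$. Let $\widehat\ell$ minimize
$$\sum_{j\in J}\Psi(x_j-u_j)\qquad\text{over }u\in W,\quad\|u-u^0\|\le\tau\sqrt{\beta p}/4.$$
Put $\widehat\ell=0$ if there is no pilot or if $\|\widehat\ell\|>2\sqrt n/a$. Enter the coordinates of $\widehat\ell$ outside $J$ into a matrix $\widehat L$.

3. Let $\widehat q$ be the fraction of cells with $|X_{ij}-\widehat L_{ij}|\le\tau$. With $\psi$ applied cellwise, set
$$\widetilde L=\widehat L+\frac{\psi(X-\widehat L)}{\widehat q},\qquad\widehat r=\min\big\{\operatorname{rank}M:\|\widetilde L-M\|_{\infty\to1}\le\tau^{1/3}n^{3/2}\big\}.$$
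Put $\widehat r=0$ if $\widehat q=0$.

The periodicity of $\psi$ is important. Reduced modulo $T$, even a heavy-tailed outlier is a Lipschitz function of a normal variable.

## 4 Theoretical Studies

### 4.1 Selection Consistency

**Theorem 1.** *Fix $\gamma,\theta$ and $\alpha,\eta,\Lambda>0$. There are $a,h_0,c_0,n_0>0$, depending only on these numbers, with the following property. Suppose that Assumption 1 holds, $\epsilon\le\epsilon^*(r)-\gamma$, $h\le h_0$, $\sigma\le c_0h$ and $n\ge n_0$. Then, with probability at least $1-e^{-\Lambda n}$, every minimizer $\widehat M$ of (2), with row space $\widehat V$, satisfies*
$$|\operatorname{rank}\widehat M-r|\le\|P_{\widehat V}-P_V\|_F^2\le\eta p,\qquad\|\widehat M-L\|_F^2\le\eta\,np.$$

Our main result removes the error in the rank altogether.

**Theorem 2.** *Fix $\gamma,\theta$ and $\eta,\Lambda>0$. There are $\sigma_0,n_0>0$ and tuning constants for Section 3.2, depending only on these numbers, with the following property. If Assumption 1 holds, $\epsilon\le\epsilon^*(r)-\gamma$, $0\le\sigma\le\sigma_0$ and $n\ge n_0$, then*
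$$\mathbb P\big(\widehat r=r\ \text{ and }\ \|\widehat L-L\|_F^2\le\eta\,np\big)\ge1-e^{-\Lambda n}.$$

One estimator thus covers rank zero, bounded rank and proportional rank. The outliers may form a majority of the cells, and they may be of the same size as the clean entries. The admissible noise level does not shrink with $n$.

### 4.2 Sharpness of the Boundary

Let $\mathbb P_0$ denote the law of $(X,\Gamma)$ at rank $r$ with $D=I_r$. Let $\mathbb P_\theta$ denote its law at rank $r+1$ with $D=\operatorname{diag}(I_r,\theta)$.

**Theorem 3.** *Suppose that both models satisfy Assumption 1 with standard normal $\zeta_{ij}$, and that $\epsilon\ge\epsilon^*(r)+\gamma$. There is a constant $C_\gamma$, depending only on $\gamma$, such that the following hold for every $\sigma>0$ and all $n\ge n_0(\gamma,\sigma)$. Estimators may use $\Gamma$ and $\sigma$.*

*(a) $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le C_\gamma\theta^2n$. Hence any rank estimator with $\mathbb P_0(\widehat r=r)\ge1/2$ has $\mathbb P_\theta(\widehat r=r)\ge\frac14e^{-2C_\gamma\theta^2n}$.*

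*(b) Every estimator has $\mathbb E_0\|\widehat L-L\|_F^2\ge np/C_\gamma$.*

Theorems 2 and 3 give a dichotomy. As $\sigma\downarrow0$, the best error exponent for the rank tends to infinity below the boundary and stays bounded above it.

Part (a) does not say that consistency is impossible above the boundary in the exact Gaussian model. Spectral methods are expected to detect well-separated factors before completion becomes possible (Saade, Krzakala and Zdeborová, 2015). The next result shows that such success cannot survive a small misspecification.

### 4.3 Robustness

Let $\mathcal N_\kappa$ consist of the laws $\mathbb Q$ of $(A,B,\Gamma,\zeta,N)$ with $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\kappa n$, for some law $\mathbb P$ satisfying Assumption 1. The data are still formed by (1), with the parameters of $\mathbb P$, and $L$ still has the rank it has under $\mathbb P$. This neighbourhood allows dependence among the factors, the outlier positions and the noise, at a cost of $O(1/n)$ nats per cell.

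**Corollary 4.** *(a) For any $\kappa,\eta>0$ there are $\sigma_0>0$ and an estimator such that, for large $n$, $\mathbb Q(\widehat r\ne r)\le\eta$ for every $\mathbb Q\in\mathcal N_\kappa$ whose centre has $\epsilon\le\epsilon^*(r)-\gamma$ and $\sigma\le\sigma_0$.*

*(b) Under the conditions of Theorem 3, if $\kappa\ge C_\gamma\theta^2$, some $\mathbb Q\in\mathcal N_\kappa$ of rank $r+1$ produces data with exactly the law $\mathbb P_0$. Every estimator then errs with probability at least $1/2$ under one of the two laws.*

## 5 Conclusion

Under Assumption 1 and with sufficiently small constant noise, the exact rank can be estimated at every contamination level a fixed distance below $(1-r/n)(1-r/p)$. For normal outliers this boundary is sharp for the error exponent, for recovery of $L$, and for rank estimation over the neighbourhoods of Corollary 4.

Several questions remain open. The estimator requires global optimization, and our $\sigma_0$ is very small. The proof uses the continuous distributions of both the factors and the outliers. It therefore does not cover the design with prescribed singular values and two-point outliers simulated by Roy, Ghosh and Basu (2025). We also have not shown that, above the boundary and within the exact Gaussian model, a weak enough factor is undetectable at every noise level.

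## A Appendix: Proofs of the Results

We identify matrices with vectors in $\mathbb R^{np}$. For a set of cells $\Gamma$, $\mathbb R^\Gamma$ is the corresponding coordinate subspace and $P_\Gamma$ its projection. Put
$$Z=L+S,\qquad q=1-\epsilon,\qquad\mathcal T=\mathcal T(U,V)=\{M:P_U^\perp MP_V^\perp=0\}.$$
Then $\dim\mathcal T=d_r$. Singular values are written $s_1\ge s_2\ge\cdots$.

Throughout, $n$ is large. "With overwhelming probability" (w.o.p.) means outside an event of probability $O(e^{-(\Lambda+1)n})$. Constants $C,c$ depend only on $\gamma,\theta,\alpha,\Lambda$, unless a subscript shows otherwise.

We use the Efron–Stein, Hoeffding, bounded differences, Gaussian concentration and Gaussian logarithmic Sobolev inequalities (Boucheron, Lugosi and Massart, 2013). We also use the following fact (Meckes, 2019, Chapter 5). A function on $SO(n)\times SO(p)$ that is $1$-Lipschitz in Frobenius distance deviates from its Haar mean by $t$ with probability at most $2e^{-cnt^2}$.

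### A.1 Three Lemmas

**Lemma 1.** *There is $a=a(\gamma,\Lambda)\in(0,1)$ such that the following holds w.o.p. We have $\|A\|,\|B\|\le\sqrt{n/a}$. Every submatrix formed by at least $r+\beta n$ rows of $A$, or at least $r+\beta p$ rows of $B$, has smallest singular value at least $\sqrt{an}$.*

*On this event $\|L\|\le\sqrt n/a$, $V$ is regular, and the Jacobian of $Z$ in $(A,B,\zeta_\Gamma)$ satisfies*
$$\nabla Z\,\nabla Z^\top\succeq\tfrac13a\theta^2(P_{\mathcal T}+P_\Gamma).\tag{3}$$

*Proof.* Both norms are at most $C\sqrt n$ w.o.p. For a fixed submatrix $G$ with $m\ge cn$ rows and a unit vector $x$, we have $\mathbb P(\|Gx\|\le2t\sqrt n)\le(Ct)^m$. A $(t/C)$-net of the sphere has at most $(3C/t)^r$ points. A union bound over the net and the row sets bounds the probability of a singular value below $t\sqrt n$ by $C^nt^{cn}$. Choose $t$ small, and then $a$. The claims about $L$ and $V$ follow.

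For (3), take a matrix $x$ and put $x'=(I-\chi P_\Gamma)x$. Then
$$\|\nabla Z^\top x\|^2=\frac{\|x'BD\|_F^2+\|x'^\top AD\|_F^2}n+\|P_\Gamma x\|_F^2\ge a\theta^2\big(\|P_{\mathcal T}x'\|_F^2+\|P_\Gamma x\|_F^2\big).$$
Finally, $\|P_{\mathcal T}x\|_F^2\le2\|P_{\mathcal T}x'\|_F^2+2\|P_\Gamma x\|_F^2$. ∎

**Lemma 2.** *Let $\xi\in\mathbb R^{m_1}$ have independent coordinates with densities at most $K$. Let $F:\mathbb R^{m_1}\to\mathbb R^{m_2}$ be polynomial of degree at most two. For $m\ge1$ and $R,\Upsilon>0$,*
$$\mathbb P\Big(\|F(\xi)\|\le R,\ \prod_{i\le m}s_i(\nabla F(\xi))\ge\Upsilon\Big)\le\frac{3^{m_1+m_2}(6K)^me^{R^2/2}}\Upsilon.$$

*Proof.* By the Cauchy–Binet formula, the squared $m\times m$ minors of $\nabla F$ sum to at least $\prod_{i\le m}s_i^2$. On the event in question, one of at most $2^{m_1+m_2}$ minors therefore has modulus at least $\Upsilon'=2^{-(m_1+m_2)/2}\Upsilon$.

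Fix such a minor and condition on the variables outside it. This leaves a quadratic map $f:\mathbb R^m\to\mathbb R^m$. By Bézout's theorem, each value of $f$ has at most $2^m$ nondegenerate preimages. The area formula gives
$$\operatorname{vol}\{\|f\|\le R,\ |\det\nabla f|\ge\Upsilon'\}\le2^m\operatorname{vol}(\text{ball of radius }R)/\Upsilon'.$$
The ball has volume at most $(2\pi)^{m/2}e^{R^2/2}$, because its Gaussian measure is at most one. Multiply by $K^m$ and sum over the minors. ∎

**Lemma 3.** *Let $\Pi$ be $P_{\mathcal T}$ or $I-P_{\mathcal T}$, and put $\pi=\operatorname{tr}\Pi/np$. Let $\Gamma$ be a Bernoulli set of density $\epsilon\le\pi-\gamma$, independent of $(U,V)$. For fixed $t>0$, with probability at least $1-e^{-c_tn^2}$:*

*(a) At most $t\,np$ eigenvalues of the principal submatrix $\Pi_{\Gamma\Gamma}$ are below $\gamma^2/4$.*

*If $\Pi=I-P_{\mathcal T}$ and $\mathcal K=(\mathcal T+\mathbb R^\Gamma)^\perp$, then also:*

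*(b) $\operatorname{tr}(P_{\mathcal K}(I_n\otimes Q))\ge\gamma n\operatorname{tr}(P_V^\perp Q)-t\,np$ for every orthogonal projection $Q$ of $\mathbb R^p$. Here $I_n\otimes Q$ is the map $M\mapsto MQ$.*

*(c) $\operatorname{tr}(P_{\mathcal K}P_{\Gamma'})\ge\gamma|\Gamma'\setminus\Gamma|-t\,np$ for every set of cells $\Gamma'$.*

*Proof.* Fix $\lambda>0$ and put $G=\Pi(I+\lambda\Pi P_\Gamma\Pi)^{-1}\Pi$, so that $0\preceq G\preceq I$. For a cell $e$, let $\iota_e$ indicate $e\in\Gamma$, and let $\mathbf e$ be its coordinate vector. Let $G^e$ be $G$ computed from $\Gamma\setminus\{e\}$, and put $g_e=G^e_{ee}$. The Sherman–Morrison formula gives
$$G=G^e-\frac{\lambda\iota_e\,G^e\mathbf e\mathbf e^\top G^e}{1+\lambda g_e},\qquad G\mathbf e=\frac{G^e\mathbf e}{1+\lambda\iota_eg_e}.\tag{4}$$
Thus changing one cell changes $G$ by at most one in trace norm.

*Step 1: the $g_e$ concentrate.* Generate $U$ and $V$ by Haar rotations. For fixed $\Gamma$, each entry of $G^e$ is a $C_\lambda$-Lipschitz function of the rotations. If $f\ne e$, changing the sign of a suitable coordinate of $U$ or $V$ changes the sign of $G^e_{ef}$. That entry therefore has mean zero, and
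$$\mathbb E\max_{f\ne e}(G^e_{ef})^2\le C_\lambda n^{-1}\log n.$$
By (4), changing the cell $f$ changes $g_e$ by at most $\lambda(1+\lambda)^2(G^e_{ef})^2$. Also $\sum_f(G^e_{ef})^2\le1$. The Efron–Stein inequality, with $(U,V)$ treated as one variable, gives $\operatorname{Var}g_e\le C_\lambda n^{-1}\log n$.

By permutation symmetry, $g=\mathbb Eg_e$ does not depend on $e$. Since $G_{ee}\le g_e$ and $\operatorname{tr}G\ge\pi np-|\Gamma|$, we have $g\ge\gamma$.

*Step 2: the spectrum has a gap.* Let $\mu_i$ be the eigenvalues of $\Pi_{\Gamma\Gamma}$. From $G+\lambda GP_\Gamma\Pi=\Pi$ and (4),
$$\operatorname{tr}G-\pi np+|\Gamma|=\sum_i\frac1{1+\lambda\mu_i}=\sum_{e\in\Gamma}\frac1{1+\lambda g_e}.\tag{5}$$
Also $\operatorname{tr}G=\sum_eg_e/(1+\lambda\iota_eg_e)$.

Pass to a subsequence along which $\pi$, $\epsilon$ and the expected measure $(np)^{-1}\mathbb E\sum_i\delta_{\mu_i}$ converge, the last to $\nu$. Put $z=1/\lambda$. Equating the two expressions for $\mathbb E\operatorname{tr}G$ shows that $g$ converges to the positive root $g(z)$ of
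$$(1-\epsilon)g^2+(z-\pi+\epsilon)g-\pi z=0.$$
By (5), $\int(z+\mu)^{-1}\nu(d\mu)=\epsilon/(z+g(z))$.

The discriminant is $(\pi-\epsilon)^2+2(\pi+\epsilon-2\pi\epsilon)z+z^2$, which has no zero in the complex disc $|z|<\gamma^2/3$. So $g(z)$ is analytic there, with $g(0)>0$. Substituting $g=-z$ in the quadratic gives $-\epsilon z(z+1)$. Hence, for $\epsilon>0$, $z+g(z)$ does not vanish in the disc. By Stieltjes inversion, $\nu([0,\gamma^2/3))=0$; this is trivial if $\epsilon=0$.

Let $f$ be the decreasing piecewise linear function equal to $1$ up to $\gamma^2/4$ and to $0$ from $\gamma^2/3$. Then $\Phi_1=\sum_if(\mu_i)$ has $\mathbb E\Phi_1=o(np)$.

*Step 3: isotropy.* Now let $\Pi=I-P_{\mathcal T}=P_U^\perp\otimes P_V^\perp$. Put $b=\epsilon/(1+(1-\epsilon)\lambda g)$, and let $\mathbb E_\Gamma$ average over $\Gamma$ only. By (4), the average of $(\iota_e-b)G\mathbf e$ over $\iota_e$ equals
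$$\epsilon(1-b)\Big(\frac1{1+\lambda g_e}-\frac1{1+\lambda g}\Big)G^e\mathbf e.$$
Step 1 therefore gives $\mathbb E\|\mathbb E_\Gamma[GP_\Gamma]-b\,\mathbb E_\Gamma G\|_F^2=o(np)$. Using $G+\lambda GP_\Gamma\Pi=\Pi$ again,
$$\mathbb E\|\mathbb E_\Gamma G-b'\Pi\|_F^2=o(np),\qquad b'=(1+\lambda b)^{-1}.$$
Taking traces yields $b'\pi\ge\gamma-o(1)$, and so $b'(n-r)\ge(\gamma-o(1))n$.

Let $G^\flat$ be the sum of the $n$ diagonal $p\times p$ blocks of $G$. Then $\operatorname{tr}(G(I_n\otimes Q))=\operatorname{tr}(G^\flat Q)$ and $\Pi^\flat=(n-r)P_V^\perp$. The Frobenius norm of $M^\flat$ is bounded by $\sqrt n\|M\|_F$ and also by the trace norm of $M$. By Efron–Stein, $\mathbb E\|G^\flat-\mathbb E_\Gamma G^\flat\|_F^2\le np$. Since $\|Q\|_F\le\sqrt p$, the variable
$$\Phi_2=\sup_Q\big\{\gamma n\operatorname{tr}(P_V^\perp Q)-\operatorname{tr}(G(I_n\otimes Q))\big\}$$
has mean $o(np)$. By Step 1, so does $\Phi_3=\sum_{e\notin\Gamma}(\gamma-G_{ee})_+$.

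*Step 4: concentration.* Changing one cell changes each $\Phi_i$ by at most two; for $\Phi_1$ this is eigenvalue interlacing. Each $\Phi_i$ is $C_\lambda n^{3/2}$-Lipschitz in the rotations, because $\Pi$ and $G$ are $C_\lambda\sqrt n$-Lipschitz in Frobenius norm. Hence $\Phi_i\le t\,np/3$ with probability $1-e^{-c_{t,\lambda}n^2}$. This proves (a).

The space $\mathcal K$ is the eigenspace of $G$ for the eigenvalue one, and $\dim\mathcal K\ge\pi np-|\Gamma|$. So $G\succeq P_{\mathcal K}$. By (5),
$$\operatorname{tr}(G-P_{\mathcal K})\le\Phi_1+4np/(\lambda\gamma^2).$$
Taking $\lambda=12/(t\gamma^2)$ gives (b) and (c). ∎

### A.2 Proof of Theorem 1

We may assume that $\eta$ is small. It suffices to prove the bounds with $C\eta$ in place of $\eta$. Let $\mathcal E$ be the event that Lemma 1 holds and that Lemma 3 holds with $\Pi=I-P_{\mathcal T}$ and $t=\eta$. Put $m_0=d_r+|\Gamma|$.

*Step 1: well-conditioned directions.* Let $\mathcal Y\subset\mathbb R^\Gamma$ be spanned by the eigenvectors of $\Pi_{\Gamma\Gamma}$ with eigenvalue at least $\gamma^2/4$. Put $\mathcal H=\mathcal T+\mathcal Y$. Since $\|P_{\mathcal T}P_{\mathcal Y}\|^2\le1-\gamma^2/4$, the sum is direct and $P_{\mathcal T}+P_{\mathcal Y}\succeq(\gamma^2/8)P_{\mathcal H}$. On $\mathcal E$, (3) gives
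$$\dim\mathcal H\ge m_0-\eta np,\qquad\nabla Z\,\nabla Z^\top\succeq cP_{\mathcal H},\qquad\mathcal H\perp\mathcal K.\tag{6}$$

*Step 2: a finite set of candidates.* Fix a small $\delta>0$. The $k$-dimensional subspaces of $\mathbb R^n$ have a $\delta$-net of size $(C/\delta)^{k(n-k)}$ in the metric $\|P_E-P_{E'}\|$ (Szarek, 1982).

Choose $U_0$ and $V_0$ from such nets in $\mathbb R^n$ and $\mathbb R^p$. Choose $M_0$ from a $\delta\sqrt{np}$-net of the Frobenius ball of radius $\sqrt{np}/a$ in the $k^2$-dimensional space $U_0\otimes V_0$. Choose any set of cells $\Gamma'$ with
$$d_k+|\Gamma'|\le m_0+\eta np.\tag{7}$$
For each $k$ there are at most $C^{np}\delta^{-d_k}$ such candidates.

For a candidate, put $\mathcal H'=\mathcal T(U_0,V_0)+\mathbb R^{\Gamma'}$ and
$$F=\big(\delta^{-1}P_{\Gamma'}^\perp(Z-M_0),\ \delta^{-2}P_{\mathcal H'}^\perp Z\big).$$
Given $\Gamma$, this is a quadratic function of the at most $3np$ independent variables $(A,B,\zeta_\Gamma)$. Their densities are bounded by $1/\gamma$.

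Suppose that $M$ has rank $k$, that $\|M\|\le\sqrt n/a$, and that some $\Gamma'$ satisfies (7) and
$$\|P_{\Gamma'}^\perp(Z-M)\|_F\le\delta^2\sqrt{np}.\tag{8}$$
Take $U_0$ and $V_0$ within $\delta$ of the column and row spaces of $M$. Then $\|P_{U_0}^\perp MP_{V_0}^\perp\|_F\le\delta^2\|M\|_F$, and some $M_0$ is within $C\delta\sqrt{np}$ of $M$. The resulting candidate has $\|F\|\le C\sqrt{np}$. Call any candidate with this property *matching*.

*Step 3: matching candidates are nearly tangent.* Suppose that $\mathcal E$ holds and $\operatorname{tr}(P_{\mathcal H}P_{\mathcal H'}^\perp)\ge4\eta np$. Then at least $3\eta np$ singular values of $P_{\mathcal H'}^\perp P_{\mathcal H}$ are at least $\sqrt\eta$. By (6), at least $3\eta np$ singular values of $\nabla F$ are at least $c\sqrt\eta\,\delta^{-2}$.

Also, by (6) and (7), $\mathcal H\cap(\mathbb R^{\Gamma'})^\perp$ has dimension at least $d_k-2\eta np$. At least that many singular values of $\nabla F$ are at least $c/\delta$. With $m=\lceil\max(d_k-2\eta np,\ 3\eta np)\rceil$, we obtain
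$$\prod_{i\le m}s_i(\nabla F)\ge c_\eta^{np}\,\delta^{-d_k-\eta np}.$$

Apply Lemma 2 conditionally on $\Gamma$ and sum over all candidates. The probability that $\mathcal E$ holds and some such candidate is matching is at most $C_\eta^{np}\delta^{\eta np}$. Fix $\delta\le\sqrt\eta$ so small that this is at most $e^{-np}$. Thus, w.o.p., every matching candidate satisfies
$$\operatorname{tr}(P_{\mathcal H}P_{\mathcal H'})\ge m_0-5\eta np.\tag{9}$$

*Step 4: tangency identifies the row space.* We have $\dim\mathcal H'\le d_k+|\Gamma'|$ and $\mathcal H\perp\mathcal K$. So (7) and (9) give $\operatorname{tr}(P_{\mathcal K}P_{\mathcal H'})\le6\eta np$. The space $\mathcal H'$ contains $\mathbb R^{\Gamma'}$ and the range of $I_n\otimes P_{V_0}$. Lemma 3(b) and (c) yield
$$\operatorname{tr}(P_V^\perp P_{V_0})\le C\eta p,\qquad|\Gamma'\setminus\Gamma|\le C\eta np.$$

By (9), $d_k+|\Gamma'|\ge m_0-5\eta np$, and so $d_k\ge d_r-C\eta np$. If $k<r$, then $d_r-d_k=(r-k)(n+p-r-k)\ge\gamma n(r-k)$. Hence $r-k\le C\eta p$ in all cases, and
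$$\|P_V-P_{V_0}\|_F^2=r-k+2\operatorname{tr}(P_V^\perp P_{V_0})\le C\eta p.$$
The same bound holds for the row space of $M$, since $\delta^2\le\eta$. For any two orthogonal projections, the ranks differ by at most the squared Frobenius distance.

*Step 5: the minimizer satisfies (7) and (8).* W.o.p., $\|N\|_F\le2\sqrt{np}$ and $L$ is feasible in (2). If $c_0^2\le\eta/(4\alpha)$, then
$$\mathcal C(\widehat M)\le\mathcal C(L)\le m_0+\eta np/2.$$
Choose $y_0>0$ with $\rho(y_0)=1-\eta/2$, and let $\Gamma'=\{(i,j):|X_{ij}-\widehat M_{ij}|>y_0h\}$. Then (7) holds. So does (8), once $(y_0+2c_0)h_0\le\delta^2$. Step 4 now proves the first assertion.

For the second, put $\Delta=\widehat M-L$. Then
$$\|\Delta P_V^\perp\|_F^2\le\|\widehat M\|^2\,\|P_{\widehat V}-P_V\|_F^2\le C\eta np.$$
We have $q\ge r/p+\gamma$ and $|\Gamma'\setminus\Gamma|\le C\eta np$. So, w.o.p., all but $C\eta n$ rows have a set $J_i$ of at least $r+\beta p$ cells outside $\Gamma\cup\Gamma'$. For these rows, regularity of $V$ gives
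$$a\|(\Delta P_V)_i\|\le\|\Delta_{i,J_i}\|+\|(\Delta P_V^\perp)_i\|.$$
Square, sum and use (8). Each remaining row has squared norm at most $4n/a^2$. Thus $\|\Delta\|_F^2\le C\eta np$. ∎

### A.3 Proof of Theorem 2

Take $a$ from Lemma 1 and $\alpha=1$. The constants $C$ below do not depend on $\tau$, which is fixed small at the end.

Deleting a row fold leaves a model that satisfies Assumption 1 and the margin condition with $\gamma/2$ and $\theta/2$. Apply Theorem 1 to it with accuracy $\min(a\tau^4/64,\ \beta/4)$ and exponent $2\Lambda+2$. Take $\sigma_0\le\tau^2/4$ small enough for that theorem. Since $V$ is regular, w.o.p.
$$\|P_W-P_V\|_F^2\le\min(a\tau^4/16,\ \beta)\,p,\qquad\dim W\le r+\beta p.\tag{10}$$

The number of blocks is bounded, so we fix one row fold $I$ and one column fold with complement $J$. Condition on $B$ and on the rows outside $I$, with (10) holding and $\|B\|\le\sqrt{n/a}$. The rows in $I$ are then independent. For one of them, write $x$, $\ell$ and $z$ for the corresponding rows of $X$, $L$ and $N$, and put $y=x-P_W\ell$.

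*Step 1: wrapping the outliers.* The density of $\zeta_{ij}$ reduced modulo $T$ has mean $1/T=2/\gamma$ and oscillation at most $1/\gamma$. It is therefore symmetric, with values in $[1/\gamma,3/\gamma]$. By the quantile transform, $\zeta_{ij}\equiv\varphi_{ij}(z'_{ij})$ modulo $T$. Here the $z'_{ij}$ are independent standard normal variables, and each $\varphi_{ij}$ is odd and $1$-Lipschitz.

*Step 2: good rows.* Call an outlying cell *active* if $y_j$ is within $\tau+\tau'$ of $T\mathbb Z$. Call the row *good* if the following hold.

- **(G1)** At least $\dim W+4\beta p$ cells in $J$ are clean.
- **(G2)** $\|P_W^\perp\ell\|$ and $\|\sigma z\|$ are at most $\tau^2\sqrt p/2$.
- **(G3)** At most $C\tau p$ outliers are active.
- **(G4)** No $u\in W$ is within $\tau^2/\sqrt\beta$ of $x$ on a set of at least $\dim W+3\beta p$ cells of $J$ that contains at least $\beta p$ outliers.

Each condition fails with probability at most $e^{-c_\tau p}$. For (G1), use $q\ge r/p+10\beta$ and (10). For (G2), note that $\mathbb E\|P_W^\perp\ell\|^2\le\tau^4p/16$ by (10), and use Gaussian concentration. For (G3), given $\ell$, $z$ and $\Gamma$, the outliers are active independently with probability $O(\tau)$.

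If (G4) fails, split the matched cells into a set $J_2$ of $\lceil\beta p\rceil$ outliers and a set $J_1$ with $|J_1|\ge\dim W+\beta p$. Let $u^1\in W$ be the least squares fit to $x_{J_1}$. Regularity gives $\|u-u^1\|\le C\tau^2\sqrt p$, so $\|(x-u^1)_{J_2}\|\le C\tau^2\sqrt p$. For fixed $J_1$ and $J_2$, integrating over $\zeta_{J_2}$ bounds this probability by $(C\tau^2)^{\beta p}$. There are at most $3^p$ pairs $(J_1,J_2)$, which suffices for small $\tau$.

By independence, w.o.p. at most $n^{1/4}$ rows of $I$ are bad.

*Step 3: the fit on a good row.* On clean cells $y=P_W^\perp\ell+\sigma z$, and this vector has norm at most $\tau^2\sqrt p$. By (G1), $P_W\ell$ is an admissible pilot. By (G4) and regularity, every pilot is within $C\tau^2\sqrt p$ of $P_W\ell$.

Consider the function $v\mapsto\sum_{j\in J}\Psi(y_j-v_j)$ on the ball
$$\mathcal B=\{v\in W:\|v\|\le\tau\sqrt{\beta p}/2\}.$$
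At each point of $\mathcal B$, at most $\beta p$ clean cells have $|y_j-v_j|\ge\tau$. So $\psi'=1$ on at least $\dim W+\beta p$ cells of $J$, while $\psi'\ge-a^2/2$ elsewhere. By regularity the function is $(a^2/2)$-strongly convex on $\mathcal B$.

Its gradient at zero has norm at most $C\tau^{3/2}\sqrt p$, by (G2) and (G3). Its unique minimizer $v$ on $\mathcal B$ is therefore an interior point, with $\|v\|\le C\tau^{3/2}\sqrt p$. The search ball around the pilot lies in $P_W\ell+\mathcal B$ and contains $P_W\ell+v$. On the event $\|L\|\le\sqrt n/a$ no truncation occurs. Hence $\widehat\ell=P_W\ell+v$, and
$$\Delta:=\ell-\widehat\ell=P_W^\perp\ell-v,\qquad\|\Delta\|\le C\tau^{3/2}\sqrt p.\tag{11}$$

The vector $v$ is defined whenever (G1)–(G3) hold. It depends on $y$ only modulo $T$, and it is odd in $y$. If $(y,v)$ and $(y',v')$ are two such configurations, strong convexity and the two stationarity equations give
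$$\|v-v'\|\le2a^{-2}\|y-y'\|.\tag{12}$$

*Step 4: the held-out cells.* Let $\omega_j$ indicate that cell $j$ is clean. For $j\notin J$, write
$$\psi(x_j-\widehat\ell_j)=q\Delta_j+E_j+R_j,\qquad E_j=(\omega_j-q)\psi(\Delta_j)+\omega_j\psi(\sigma z_j),\tag{13}$$
which defines $R_j$. Below, $\Delta$, $E$ and $R$ also denote the corresponding matrices on the held-out block.

The fit $\widehat\ell$ does not use this block. Given $L$ and the data used for fitting, the entries of $E$ are therefore independent, centred and bounded by $2\tau$. Hoeffding's inequality and a union bound over sign vectors give $\|E\|_{\infty\to1}\le C\tau n^{3/2}$ w.o.p.

On a good row, $R_j=0$ unless $|\Delta_j|>\tau/2$, or $|\sigma z_j|>\tau/2$, or $|v_j|>\tau$, or $j$ is an active outlier. By Steps 2 and 3 there are at most $C\tau p$ such cells.

Now condition on $\Gamma$ as well, and fix a set $I'\subset I$ of rows satisfying (G1). Let $\xi$ be the standard normal vector consisting of the rows of $A$, $N$ and $z'$ in $I'$. Let $\mathcal G$ be the set of $\xi$ for which these rows satisfy (G2) and (G3); it is symmetric under $\xi\mapsto-\xi$. Define $\Delta_{I'}$ and $R_{I'}$ on $\mathcal G$ through $v$, by (11) and (13). By Step 1 and (12), both are odd and $C$-Lipschitz in Frobenius norm.

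Two values of $R_{I'}$ differ in at most $C\tau np$ cells. So, for sign vectors $s$ and $s'$, the function $s^\top R_{I'}s'$ is $C\sqrt\tau\,n$-Lipschitz on $\mathcal G$. Extend it to all $\xi$ with the same Lipschitz constant and take the odd part. The extension agrees with it on $\mathcal G$ and has mean zero.

Apply Gaussian concentration, with a union bound over the at most $2^{2n+p}$ choices of $(I',s,s')$. Do the same for $s^\top\Delta_{I'}s'$, which is $Cn$-Lipschitz. W.o.p., on the good rows,
$$\|R\|_{\infty\to1}\le C\sqrt\tau\,n^{3/2},\qquad\|\Delta\|_{\infty\to1}\le Cn^{3/2}.\tag{14}$$

*Step 5: assembling the blocks.* On a good row, outside the exceptional cells of Step 4, $|x_j-\widehat\ell_j|\le\tau$ holds exactly when $j$ is clean. Hence $|\widehat q-q|\le C\tau$ w.o.p., and $q\ge\gamma$. By (13),
$$\widetilde L-L=(q/\widehat q-1)\Delta+(E+R)/\widehat q.$$
Each bad row has $\|\Delta\|\le3\sqrt n/a$. Bad rows therefore contribute $O(n^{5/4})$ to both $\|\widetilde L-L\|_{\infty\to1}$ and $\|\widehat L-L\|_F^2$. Summing over the blocks and using (11) and (14), we get w.o.p.
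$$\|\widetilde L-L\|_{\infty\to1}\le C\sqrt\tau\,n^{3/2},\qquad\|\widehat L-L\|_F^2\le C\tau^3np.\tag{15}$$

*Step 6: the rank.* For small $\tau$, (15) makes $L$ feasible in the definition of $\widehat r$, so $\widehat r\le r$. Suppose that a feasible $M$ has rank less than $r$. Then $\|L-M\|_{\infty\to1}\le2\tau^{1/3}n^{3/2}$.

Grothendieck's theorem (Pisier, 2012) provides probability vectors $\mu$ and $\nu$ such that, for all $u$ and $w$,
$$|u^\top(L-M)w|\le2\|L-M\|_{\infty\to1}\Big(\sum_i\mu_iu_i^2\Big)^{1/2}\Big(\sum_j\nu_jw_j^2\Big)^{1/2}.$$
Keep the rows with $\mu_i\le2/(\gamma n)$ and the columns with $\nu_j\le2/(\gamma p)$. At least $r+\gamma n/2$ rows and $r+\gamma p/2$ columns remain. On this submatrix, $L-M$ has operator norm at most $C\tau^{1/3}\sqrt n$.

By Lemma 1, the same submatrix of $L$ has $r$-th singular value at least $a\theta\sqrt n$. For small $\tau$ this contradicts $\operatorname{rank}M<r$. Taking also $C\tau^3\le\eta$ completes the proof. ∎

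### A.4 Proof of Theorem 3

Constants in this section depend only on $\gamma$. Let $f$ be the density of $X$ given $\Gamma$ under $\mathbb P_0$. We first show that, for $n\ge n_0(\gamma,\sigma)$,
$$\mathbb E\|\nabla\log f(X)\|^2\le C\,np.\tag{16}$$
Adding independent noise reduces Fisher information, so we may assume that $\sigma\le1$.

*Step 1: the Jacobian.* Given $\Gamma$, $X$ is a quadratic function of the standard normal vector $\xi=(A,B,\zeta_\Gamma,N)$. Let $\mathsf J$ be its Jacobian, and put
$$\Sigma=\mathsf J\mathsf J^\top=\nabla Z\,\nabla Z^\top+\sigma^2I.$$

Apply Lemma 3(a) to $\Pi=P_{\mathcal T}$ and the set $\Gamma^c$, whose density is at most $\operatorname{tr}P_{\mathcal T}/np-\gamma$. It gives a subspace $\mathcal Y\subset\mathbb R^{\Gamma^c}$, of expected codimension $o(np)$ there, on which $\|P_{\mathcal T}y\|\ge\gamma\|y\|/2$. On $\mathcal Y\oplus\mathbb R^\Gamma$ the quadratic form of $P_{\mathcal T}+P_\Gamma$ is then bounded below by a constant. By (3), with $\theta=\Lambda=1$, the number $m$ of eigenvalues of $\Sigma$ below a suitable constant $c$ satisfies $\mathbb Em=o(np)$.

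*Step 2: proof of (16).* Let $\mathsf J^+=\mathsf J^\top\Sigma^{-1}$. For a smooth vector field $v$ put $\delta(v)=\langle\xi,v\rangle-\operatorname{div}v$. Gaussian integration by parts gives
$$-\partial_e\log f(X)=\mathbb E[\delta(\mathsf J^+\mathbf e)\mid X,\Gamma],\qquad\mathbb E\,\delta(v)^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_F^2$$
(Nualart, 2006, Section 1.3). These formulas apply because $\mathsf J^+$ and its derivatives are bounded for $\sigma>0$. The left side of (16) is thus at most
$$\mathbb E\operatorname{tr}\Sigma^{-1}+\sum_k\mathbb E\|\partial_k\mathsf J^+\|_F^2.$$

The matrices $\mathsf J_k=\partial_k\mathsf J$ do not depend on $\xi$. Direct computation from $L_{ij}=n^{-1/2}\sum_lA_{il}B_{jl}$ shows that $\sum_k\mathsf J_k\mathsf J_k^\top$ and $\sum_k\mathsf J_k^\top\mathsf J_k$ are diagonal, with entries at most $2$ and $1/\gamma$ respectively. Moreover,
$$\partial_k\mathsf J^+=-\mathsf J^+\mathsf J_k\mathsf J^++(I-\mathsf J^+\mathsf J)\mathsf J_k^\top\Sigma^{-1}.$$

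Both $\Sigma^{-1}$ and $\mathsf J^+\mathsf J^{+\top}$ are bounded above by $c^{-1}I$ plus $\sigma^{-2}$ times a projection of rank $m$. Therefore each of
$$\operatorname{tr}\Sigma^{-1},\qquad\sum_k\operatorname{tr}\big(\Sigma^{-1}\mathsf J_k\mathsf J^+\mathsf J^{+\top}\mathsf J_k^\top\big),\qquad\sum_k\|\mathsf J_k^\top\Sigma^{-1}\|_F^2$$
is at most $Cnp+C\sigma^{-4}m$. Since $\mathbb Em=o(np)$, (16) follows.

*Step 3: part (a).* For a positive semidefinite matrix $K$ and $X\sim f$, we claim that
$$\mathrm{KL}\big(f\,\|\,f*\mathcal N(0,K)\big)\le\tfrac14\,\mathbb E\langle\nabla\log f(X),K\nabla\log f(X)\rangle.\tag{17}$$
Let $g$ and $g'$ be independent standard normal vectors, and put $Y=X+(K/2)^{1/2}g$. Given $Y$, the density of $g$ relative to the standard normal law is proportional to $f(Y-(K/2)^{1/2}g)$. The logarithmic Sobolev inequality bounds the divergence of $(Y,g)$ from $(Y,g')$ by the right side of (17). The map $(Y,g)\mapsto Y-(K/2)^{1/2}g$ sends these two laws to $f$ and $f*\mathcal N(0,K)$. Data processing proves (17).

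Let $B_0\in\mathbb R^p$ be the additional column of $B$ under $\mathbb P_\theta$. Given $B_0$ and $\Gamma$, the additional factor adds an independent normal vector with covariance
$$K=\frac{\theta^2}n(I-\chi P_\Gamma)(I_n\otimes B_0B_0^\top)(I-\chi P_\Gamma).$$
Its average over $B_0$ is at most $\theta^2I/n$. Convexity of the divergence, (17) and (16) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le C\theta^2n$.

For any two laws and any event $\mathcal A$,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}-\log2.\tag{18}$$
Taking $\mathcal A=\{\widehat r=r\}$ completes part (a).

*Step 4: part (b).* Thin $\Gamma$ to a Bernoulli set $\Gamma^+$ of density $\epsilon-\gamma/2$, and put $\Gamma^-=\Gamma\setminus\Gamma^+$. Let $X^+$ be the data with outliers only on $\Gamma^+$, and let $f^+$ be its conditional density. It satisfies (16). We obtain $X$ from $X^+$ by adding $\zeta_e$ on $\Gamma^-$ if $\chi=0$, or by replacing those cells with independent noise if $\chi=1$.

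For $e\in\Gamma^-$, the derivative of the joint log density in $X_e^+$, with $X$ held fixed, is
$$t_e=\partial_e\log f^+(X^+)+(1-\chi)\zeta_e.$$
Given both sets, integration by parts yields $\mathbb E[(\widehat L_e-X_e^+)t_e]=1$ for every square-integrable estimator. Sum over $\Gamma^-$, average over the sets and apply Cauchy–Schwarz:
$$(\gamma np/2)^2\le C\,np\;\mathbb E\|P_{\Gamma^-}(\widehat L-X^+)\|_F^2.$$
On $\Gamma^-$ we have $X^+=L+\sigma N$. This proves (b) for $\sigma$ below a constant. Larger noise levels follow by adding noise to the data. ∎

### A.5 Proof of Corollary 4

For (a), apply Theorem 2 with $\Lambda=(\kappa+1)/\eta$. Inequality (18) gives
$$\mathbb Q(\widehat r\ne r)\le\frac{\kappa n+\log2}{\Lambda n}\le\eta.$$

For (b), let $\mathbb P$ be the law of the underlying variables in the model of rank $r+1$. Since $\sigma>0$, the laws $\mathbb P_0$ and $\mathbb P_\theta$ are equivalent. Define $\mathbb Q$ by
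$$\frac{d\mathbb Q}{d\mathbb P}=\frac{d\mathbb P_0}{d\mathbb P_\theta}(X,\Gamma).$$
Under $\mathbb Q$, the matrix $L$ has rank $r+1$ almost surely and $(X,\Gamma)$ has law $\mathbb P_0$. By Theorem 3(a), $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\kappa n$. ∎
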